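# Social Optimality from Observed Actions Alone: Convergence in Every Equilibrium with Forward-Looking Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer repeatedly sets transfers in a game with externalities. She observes the agents' actions but never their utilities, and she wants to maximize the sum of their true utilities. If the agents treat each round as a one-shot game, no policy can guarantee this. We prove that it becomes possible once the agents anticipate the designer's updates.

We give a budget-balanced update rule that uses no reports and no prior. For smooth utilities and strongly concave welfare, play converges geometrically to the social optimum in *every* Bayes–Nash equilibrium, whatever the agents know about one another. The mechanism itself converges to one whose unique one-shot equilibrium is socially optimal. With discount factor $\delta$, the total undiscounted welfare loss is $O(1/(1-\delta))$, and this order is optimal under budget balance and voluntary participation. The same argument shows that the classical Malinvaud–Drèze–de la Vallée Poussin planning procedure, run in real time, is asymptotically efficient when agents are far-sighted and privately informed.

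## 1 Introduction

Several agents repeatedly choose actions that affect each other's utilities. A designer can tax and subsidize them, but does not know those utilities. Snow and Krishnamurthy [16] ask whether she can steer such a system to social optimality using only the decisions she observes. They adjust the mechanism until a revealed preference test finds the data *consistent* with social optimality.

Two issues remain. First, consistency means that some utilities make the observed play optimal, and these need not be the true ones. Second, the agents are assumed to ignore the effect of their actions on future mechanisms. Convergence without that assumption is left open in [16, §4.5.2].

We show that the second issue is the remedy for the first. One-shot play carries no information about the harm that one agent does to another. An attempt to manipulate the future mechanism does carry it, and a suitable update rule turns these attempts into an ascent on true welfare.

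### 1.1 Main Result. Social Optimality in Every Equilibrium

There are $n$ agents with utilities $f^i$, and welfare is $W=\sum_i f^i$. The agents discount by $\delta$, and $H=1/(1-\delta)$ is their effective horizon.

**Meta-Assumption.**

i) *Non-parametric utilities.* Utilities are smooth and quasi-linear in money. The designer knows a smoothness bound and a positive lower bound on $\delta$.

ii) *Observed actions.* The designer commits to an update rule and sees one realized action profile per round.

iii) *Forward-looking agents.* Each agent knows his own utility and has arbitrary information about the others. Play is any Bayes–Nash equilibrium of the infinite-horizon game.

**Meta-Theorem (Informal Statement of Results).**

i) (Impossibility) With one-shot play, no policy of transfers and constraints guarantees social optimality (Proposition 1).

ii) (Convergence) Under Algorithm 1 the welfare gradient tends to zero in every equilibrium. If $W$ is strongly concave, play converges geometrically to its maximizer, and the total loss is $O(H)$ (Theorem 1).

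iii) (Optimality) Without subsidies or forced participation, a total loss of $\Omega(H)$ is unavoidable, even with messages and a known prior (Theorem 2).

iv) (Planning) The Malinvaud–Drèze–de la Vallée Poussin (MDP) procedure is asymptotically efficient with far-sighted agents. This remains true with income effects, unequal discount factors and no common prior (Theorem 3).

### 1.2 Motivation. Learning from Manipulation

The designer maintains a baseline action for each agent and reviews one baseline per round. It moves in proportion to the agents' average deviation from their own baselines. An agent who suffers from the activity under review can therefore reduce it, at a price, by changing his own action today. His deviation works as a bid.

The difficulty is that patient agents can sustain many outcomes by threats, including outcomes in which nobody bids sincerely. Two properties of the rule deal with all of them at once.

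i) *Lock-in.* At any date, an agent can secure almost his current baseline payoff forever, whatever the others do.

ii) *Halfway deviation.* If he first makes a bid halfway between his equilibrium bid and the sincere one, he secures the average of today's and tomorrow's baseline payoffs, plus a bonus that is quadratic in his insincerity.

By declining these options, an agent reveals that he expects future gains at least as large as the bonus. The budget is balanced, so these gains must come from rising welfare. Welfare is bounded, so total insincerity is finite.

### 1.3 Context and Literature

#### 1.3.1 Adaptive Incentive Design

Existing convergence results typically give the designer a known objective [19, 21] or oracle access to the agents' costs or cost gradients [10]. Zhang et al. [21] learn a game from play up to terms that an agent does not control, and point out that these terms cannot be learned. Proposition 1 is the welfare form of that observation. Scheid et al. [15] obtain sublinear welfare regret for two players and a one-way externality, with the players following learning algorithms.

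In this literature foresight is an obstacle. It is controlled by reacting slowly [1, 7] or by bounding the amount of manipulation [6]. Here it is unrestricted, and it is the source of the designer's information.

#### 1.3.2 Implementation and Dynamic Markets

Varian's compensation mechanism [18] corrects unknown externalities, using messages and complete information among the agents. Kalai and Ledyard [8] implement in the long run with a designer who is more patient than the agents. Csóka [3] bounds welfare in all equilibria of prior-free mechanisms through individual guarantees, and obtains approximate efficiency. Gradual convergence to efficiency is known for particular linear equilibria of Gaussian trading models [20]. Ostrovsky [13] proves an all-equilibria theorem for information aggregation; ours is an allocative counterpart.

#### 1.3.3 Planning Procedures

Our settlement rule is that of the MDP procedure [4, 11]. The fact that sincere reporting protects an agent there is due to Drèze and de la Vallée Poussin [4]. Roberts [14] proves convergence for myopic strategic agents. The closest results for non-myopic agents are those of Champsaur and Laroque [2] and Truchon [17]. They concern complete-information games in which agents care about the allocation reached when planning stops. We allow flow payoffs, private information and arbitrary history-dependent threats, and we obtain a rate. The halfway deviation is modeled on the half-value bids of price-of-anarchy proofs [5].

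#### Organization

Section 2 gives the model and the impossibility result. Section 3 presents the algorithm and its convergence. Section 4 gives the lower bound, and Section 5 treats the MDP procedure. Longer proofs are in the appendix.

## 2 Mechanism Design with Forward-Looking Agents. Preliminaries

### 2.1 Game Structure

There are $n\ge2$ agents. In round $t=0,1,\dots$ they simultaneously choose actions $a^i_t\in\mathbb R^k$, forming the profile $a_t\in\mathbb R^{nk}$. Agent $i$ receives
$$\pi^i_t=f^i(a_t)+\tau^i_t(a_t),$$
where $\tau^i_t$ is the posted transfer. He maximizes $(1-\delta)\,\mathbb E\sum_t\delta^t\pi^i_t$. We write $|\cdot|$ for the Euclidean norm and $\nabla_b$ for the gradient in the action of agent $b$. The designer starts from a status quo $z_0\in\mathbb R^{nk}$.

The profile $(f^1,\dots,f^n)$ is drawn once from a prior that the designer does not know. In round $t$, agent $i$ knows $f^i$, the past action profiles, and his private signals so far. Signals are exogenous and may be arbitrarily correlated with the utilities and with each other. This covers mixed strategies and correlation devices.

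**Assumption 1 (Smoothness).** Each $\nabla f^i$ is $L$-Lipschitz, each $f^i(z_0)$ is integrable, and with $W^*=\sup W$,
$$\Delta:=\mathbb E\Big[W^*-W(z_0)+\frac1{nL}\sum_i|\nabla f^i(z_0)|^2\Big]<\infty .$$

**Assumption 2 (Welfare Curvature).** There is a constant $\mu\in(0,nL]$ with $|\nabla W|^2\ge2\mu(W^*-W)$ everywhere. We put $\kappa=nL/\mu$.

Assumption 2 holds if $W$ is $\mu$-strongly concave. Individual utilities need not be concave or monotone, and the designer need not know $\mu$.

**Definition 1 (Equilibrium).** An *equilibrium* is a strategy profile from which no agent can deviate so as to raise his expected payoff. We require $\mathbb E|a_t|^2<\infty$ for each $t$, and $\sum_t\delta^t\,\mathbb E|\pi^i_t|<\infty$ for each $i$.

No refinement is imposed, so threats need not be credible. The *welfare loss* in round $t$ is $\ell_t=\mathbb E[W^*-W(a_t)]$.

### 2.2 One-Shot Play Does Not Identify Welfare

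Take $n=2$, $k=1$, $z_0=0$ and
$$f^1(a)=\theta_1a^1-\tfrac12(a^1)^2,\qquad f^2(a)=\theta_2a^1-\tfrac12(a^2)^2. \tag{1}$$
Here $L=\mu=1$ and $W^*-W(a)\ge\frac12(a^1-\theta_1-\theta_2)^2$.

**Proposition 1.** Let $\theta_1=0$. Consider any adaptive, randomized policy that posts transfers and individual constraint sets for which the one-shot games have Nash equilibria. There is a selection of these equilibria such that, in every round, the losses for $\theta_2=1$ and $\theta_2=-1$ sum to at least $1$.

*Proof.* Agent 2 does not control $\theta_2a^1$, so the one-shot equilibria do not depend on $\theta_2$. Use the same selection in both cases. Then $a_t$ has the same law in both, and $\frac12(a^1-1)^2+\frac12(a^1+1)^2\ge1$. ∎

Every statistic of the data, including the Pareto gap of [16], thus has the same law in two games with different optima.

## 3 Achieving Social Optimality from Observed Actions

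### 3.1 The Mechanism

A mechanism parameter $\phi=(z,p,m)$ has three parts:

- a baseline profile $z=(z^1,\dots,z^n)\in\mathbb R^{nk}$;
- personal prices $p^i=(p^{i,1},\dots,p^{i,n})\in\mathbb R^{nk}$, with $\sum_ip^i=0$;
- standing payments $m^i\in\mathbb R$, with $\sum_im^i=0$.

Fix a gain $\gamma$. Writing $y=a-z$ for the deviation from the baseline, the transfer to agent $i$ is
$$\tau^i_\phi(a)=m^i-\langle p^i,y\rangle-\gamma L\big(n|y^i|^2-|y|^2\big). \tag{2}$$

> **Algorithm 1 (Baseline Adjustment).** Start from $z_0$, $p_0=0$, $m_0=0$. In round $t$, let $b=b_t=1+(t\bmod n)$.
>
> 1. Post the transfers (2) for $\phi_t$. Observe $a_t$, and set $y_t=a_t-z_t$ and $h_t=\frac\gamma n\sum_iy^i_t$.
> 2. Move the baseline under review: $z^b_{t+1}=z^b_t+h_t$.
> 3. Update its prices: $p^{i,b}_{t+1}=p^{i,b}_t+8L(\gamma y^i_t-h_t)$.
> 4. Settle the move at the new prices: $m^i_{t+1}=m^i_t-\langle p^{i,b}_{t+1},h_t\rangle$.
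>
> All other coordinates are unchanged.

The updates preserve both zero-sum conditions. Hence the transfers sum to zero in every round, for all actions.

### 3.2 Main Result I. Convergence in Every Equilibrium

**Theorem 1.** Let Assumption 1 hold, let $0<\underline\delta\le\delta<1$, and run Algorithm 1 with $\gamma\ge8000\,n^4/\underline\delta$.

i) *(Participation)* Each agent has a strategy that gives him at least $f^i(z_0)-\frac{n^2}{2\gamma L}|\nabla f^i(z_0)|^2$ in every round, whatever the others do.

ii) *(Stationarity)* In every equilibrium, $\sum_{t\ge0}\mathbb E|\nabla W(a_t)|^2\le24000\,n^3LH\Delta$.

Suppose Assumption 2 also holds, and put $T_0=8000\,n^2\kappa H$. Then in every equilibrium:

iii) *(Welfare)*
$$\ell_t\le3H\Delta\,e^{-t/T_0}\quad\text{for all }t,\qquad\qquad\sum_{t\ge0}\ell_t\le T_0\,\Delta .$$

iv) *(Limit mechanism)* Almost surely, $a_t$ converges to a maximizer $a^*$ of $W$, and $\phi_t$ converges to a mechanism $\phi^*$ with baseline $a^*$ and prices $p^i=\nabla f^i(a^*)$. Among mixed strategies with finite second moments, $a^*$ is the unique Nash equilibrium of the one-shot game under $\phi^*$.

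*Proof.* See Appendix A.2. ∎

*Remarks:*

i) *Design objective.* Part iv) attains the objective of [16, Definition 3] for the true utilities. In the limit, agent $i$ faces the marginal tax $p^{i,i}=-\sum_{j\ne i}\nabla_if^j(a^*)$. This is the Pigouvian tax, and it is paid to those affected.

ii) *Uniformity.* One rule serves all priors, all information structures and all $\delta\ge\underline\delta$. The rate does not depend on the dimension $k$. The numerical constants are not optimized.

iii) *Rationality required.* The proof uses only two deviations per agent and date. An agent can carry out both without knowing anything about the others.

### 3.3 The Revealed Preference Argument

From now on we choose the unit of money so that $L=1$, and put $\eta=n/(2\gamma)$. Define agent $i$'s *baseline payoff*, *price error* and *shading* by
$$u^i_t=f^i(z_t)+m^i_t,\qquad e^i_t=\nabla f^i(z_t)-p^i_t,\qquad w^i_t=e^{i,b_t}_t-8\gamma y^i_t .$$
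Then $\sum_iu^i_t=W(z_t)$ and $\sum_ie^i_t=\nabla W(z_t)$. The *safe action* is the one that makes $w^i_t=0$.

We weight each block of the price error by the wait until its next review:
$$N^i_t=\sum_{l=0}^{n-1}(l+1)\,|e^{i,b_{t+l}}_t|^2,\qquad\text{so that}\qquad|e^i_t|^2\le N^i_t\le n|e^i_t|^2 .$$

**Lemma 1 (One-Round Estimates).** For arbitrary actions,
$$\big|u^i_{t+1}-u^i_t-\langle w^i_t,h_t\rangle-8|h_t|^2\big|\le\tfrac12|h_t|^2, \tag{3}$$
$$N^i_{t+1}\le N^i_t-\tfrac12|e^i_t|^2+3n|w^i_t|^2+83n^2|h_t|^2, \tag{4}$$
$$\pi^i_t\ge u^i_t-\eta\big(|e^i_t|^2+|w^i_t|^2\big), \tag{5}$$
$$|W(a_t)-W(z_t)|\le\eta\sum_i\big(|e^i_t|^2+|w^i_t|^2\big). \tag{6}$$

*Proof.* See Appendix A.1. ∎

**Lemma 2 (Lock-In).** If agent $i$ plays the safe action from round $t$ on, then $\pi^i_s\ge u^i_t-\eta N^i_t$ for all $s\ge t$, whatever the others do.

*Proof.* Since $83n^2\eta\le7.5$, (3) and (4) with $w^i_s=0$ show that $u^i_s-\eta N^i_s$ is nondecreasing. By (5), $\pi^i_s\ge u^i_s-\eta N^i_s$. ∎

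For the second deviation, define
$$g^i_t=\frac{w^i_t}{16n},\qquad Q^i_t=|h_t+g^i_t|^2+n|g^i_t|^2 .$$
Young's inequality gives $|h|^2\le\frac32|h+g|^2+3|g|^2$. Hence
$$|h_t|^2\le\tfrac32Q^i_t,\qquad|w^i_t|^2\le256\,nQ^i_t. \tag{7}$$

**Lemma 3 (Halfway Deviation).** Suppose that in round $t$ agent $i$ alone replaces his action by the midpoint between it and the safe action. His next baseline payoff $\hat u^i_{t+1}$ then satisfies
$$\hat u^i_{t+1}\ge\tfrac12(u^i_t+u^i_{t+1})+Q^i_t ,$$
where the right side refers to the original actions.

*Proof.* Drop the indices. The deviation replaces $w$ by $w/2$ and $h$ by $h+g$. Apply (3) to both action profiles, and then Young's inequality as above:
$$\begin{aligned}\hat u_{t+1}-\tfrac12(u_t+u_{t+1})&\ge\tfrac12\langle w,g\rangle+\tfrac{15}2|h+g|^2-\tfrac{17}4|h|^2\\&\ge\big(8n-\tfrac{51}4\big)|g|^2+\tfrac98|h+g|^2\;\ge\;Q .\end{aligned}$$
The last step uses $n\ge2$. ∎

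The term $\langle w,h\rangle$, whose sign depends on what the others do, has cancelled. The lemma therefore holds for every realization, and this is why the information structure plays no role.

### 3.4 Existence of Equilibria and Bounded Action Sets

**Proposition 2.** Let Assumption 1 hold with commonly known utilities, let $\nabla W(z_0)\ne0$, and let $\delta\in(0,1)$. For all sufficiently large $\gamma$, the game induced by Algorithm 1 has a pure equilibrium.

*Proof.* See Appendix A.3. ∎

We do not prove existence for general information structures. There, as with price-of-anarchy bounds, Theorem 1 constrains whatever equilibria exist.

Bounded actions and merely concave welfare are handled by a change of variables. Let the actions be $x^i\in[-1,1]^k$. Let the utilities $F^i(x)$ be $C^2$, with $F^i(0)$ integrable, $|\nabla F^i|\le B$ and $\|\nabla^2F^i\|\le B$. Suppose $F=\sum_iF^i$ is concave. The designer restricts actions to the open box and reads $a=\operatorname{artanh}x$ coordinatewise. She runs Algorithm 1 on $a$ with $L=2B+1$, and charges agent $i$ an additional $\frac\nu2|a^i|^2$, where $0<\nu\le1$.

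**Corollary 1.** This mechanism never runs a deficit, and in every equilibrium, almost surely,
$$\limsup_{t\to\infty}\big(\max F-F(x_t)\big)\le nk\nu\max\{1,\tfrac12\log(4nB/\nu)\}.$$

*Proof.* The utilities $f^i(a)=F^i(\tanh a)-\frac\nu2|a^i|^2$ satisfy Assumption 1. By Theorem 1 ii), $\nabla W(a_t)\to0$ almost surely. Since $\nabla W(a)+\nu a$ is bounded, so is the sequence $a_t$.

At any limit point, $(1-x_l^2)\,\partial_lF(x)=\nu a_l$ for every coordinate $l$. So $\partial_lF(x)$ has the sign of $x_l$, and concavity gives
$$\max F-F(x)\le\sum_l|\partial_lF(x)|(1-|x_l|)\le\nu\sum_l|a_l| .$$
The same equation gives $\nu|a_l|\le4nBe^{-2|a_l|}$, so $|a_l|\le\max\{1,\frac12\log(4nB/\nu)\}$. ∎

## 4 Main Result II. The Dependence on Patience Is Optimal

The loss in Theorem 1 grows linearly in $H$. The next result shows that richer communication would not avoid this. It is a quantitative form of the information-rent argument of Myerson and Satterthwaite [12].

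**Theorem 2.** Consider the game (1) with $\theta_1,\theta_2$ independent and uniform on $[0,1]$, where agent $i$ initially knows only $\theta_i$ and receives no outside signals about the other type. Take any dynamic mechanism, possibly using messages, the prior and $\delta$, in which every type can guarantee an expected payoff of at least $-1/40$. In every equilibrium in which the expected discounted sum of transfers to the agents is nonpositive,
$$\sum_{t\ge0}\ell_t\ge H/60 .$$

*Proof.* See Appendix A.4. ∎

Algorithm 1 meets these conditions, by budget balance and Theorem 1 i). In this game $\kappa$ and $\Delta$ are absolute constants, so the two bounds match up to a constant factor.

## 5 Main Result III. The MDP Procedure without Myopia

When reports are allowed, Lemma 3 applies directly to the classical planning procedure. There is a public decision $z\in\mathbb R^d$, and there are balanced payments $m^i$, initially zero. In round $t$, agent $i$ receives the utility $U^i(z_t,m^i_t)$ and publicly reports a marginal valuation $q^i_t\in\mathbb R^d$. Let $\bar q_t$ be the average report. The discrete MDP procedure with equal surplus shares is
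$$h_t=\bar q_t/K,\qquad z_{t+1}=z_t+h_t,\qquad m^i_{t+1}=m^i_t-\langle q^i_t-\bar q_t,h_t\rangle . \tag{8}$$

Write $\lambda^i=\partial_mU^i$ for the marginal utility of money, and $v^i=\nabla_zU^i/\lambda^i$ for the true marginal valuation.

**Assumption 3 (General Preferences).** Each $U^i$ is concave, $C^2$ and bounded above, with $\lambda^i>0$, $|v^i|\le B$ and $\|\nabla^2U^i\|\le B\lambda^i$. For each $r$, the set of $(z,m)$ with $\sum_im^i=0$ and $\min_iU^i\ge-r$ is compact.

An example is $U^i=-\exp(-\alpha_i(f^i(z)+m^i))$ with $\alpha_i>0$, where each $f^i$ is concave with bounded first and second derivatives, and $W\to-\infty$ at infinity.

**Assumption 4 (Subjective Rationality).** Agent $i$ has his own discount factor $\delta_i\in(0,1)$ and his own conjecture about the others' strategies, to which he best responds. Let $P^i$ be the law of the report sequence that he expects. The true law $P$ is absolutely continuous with respect to every $P^i$.

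This is the condition of Kalai and Lehrer [9]. It holds in any Bayes–Nash equilibrium with finitely many types and full-support priors, common or not.

**Theorem 3.**

i) Let $U^i=f^i(z)+m^i$ satisfy Assumptions 1 and 2, and let $K=8L$. For every common $\delta\in(0,1)$ and every equilibrium (Definition 1, with reports as actions),
$$\sum_{t\ge0}\mathbb E[W^*-W(z_t)]\le304\,n\kappa H\;\mathbb E[W^*-W(z_0)] .$$

ii) Let Assumptions 3 and 4 hold, restrict reports to $|q^i|\le B$, and let $K\ge22B(1+2B)^2$. Then $P$-almost surely every agent's misreports are square-summable,
$$\sum_{t\ge0}|q^i_t-v^i(z_t,m^i_t)|^2<\infty ,$$
the allocations $(z_t,m_t)$ stay bounded, and all their limit points are Pareto optimal.

*Proof.* See Appendix A.5. ∎

## 6 Conclusion

One-shot equilibrium play under transfers and constraints does not reveal welfare. With forward-looking agents, a budget-balanced rule reaches the true social optimum from observed actions in every equilibrium, at a total cost of optimal order in the agents' patience. The proof rests on one pathwise inequality, which also removes the myopia assumption from the MDP procedure. The optimal dependence on $n$ and $\kappa$, noisy observation of actions, and existence of equilibria under general private information remain open.

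## Appendix A. Proofs

In A.1–A.3 we take $L=1$, so that $\nabla W$ is $n$-Lipschitz.

### A.1 Proof of Lemma 1

Drop the index $t$, and mark next-round values by $+$. Step 3 of the algorithm gives
$$\nabla_bf^i(z)-p^{i,b}_+=w^i+8h. \tag{9}$$
Since $u^i_+-u^i=f^i(z_+)-f^i(z)-\langle p^{i,b}_+,h\rangle$, smoothness gives (3).

For (4), consider the vector $\nabla f^i(z)-p^i_+$. In the next round, block $b$ has weight $n$ and every other weight drops by one. By (9), its weighted squared norm is therefore $N^i-|e^i|^2+n|w^i+8h|^2$. It differs from $e^i_+$ by a vector of weighted squared norm at most $n|h|^2$. By Young's inequality,
$$N^i_+\le\Big(1+\frac1{2n}\Big)\big(N^i-|e^i|^2+n|w^i+8h|^2\big)+(1+2n)\,n|h|^2 .$$
Now use $N^i\le n|e^i|^2$, $\;n+\frac12\le\frac54n$, and $|w^i+8h|^2\le2|w^i|^2+128|h|^2$. The coefficient of $|h|^2$ is then at most $161n+2n^2\le83n^2$, which gives (4).

By (2) and smoothness,
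$$\pi^i-u^i=\langle e^i,y\rangle+R+\gamma|y|^2-\gamma n|y^i|^2,\qquad|R|\le\tfrac12|y|^2. \tag{10}$$
By the definition of $w^i$,
$$|y^i|^2\le\frac{|e^i|^2+|w^i|^2}{32\gamma^2}. \tag{11}$$
The first three terms of (10) sum to at least $\langle e^i,y\rangle+\frac\gamma2|y|^2\ge-|e^i|^2/(2\gamma)$. Together with (11) and $\frac12+\frac n{32}\le\frac n2$, this gives (5).

Finally, $|W(a)-W(z)|\le|\nabla W(z)||y|+\frac n2|y|^2$ and $|\nabla W(z)|^2\le n\sum_i|e^i|^2$. Together with (11) and $\sqrt{n/32}+n/64\le n/2$, this gives (6). ∎

### A.2 Proof of Theorem 1

Part i) is Lemma 2 at $t=0$. For the other parts, fix an equilibrium and define
$$\Gamma_t=\mathbb E[W^*-W(z_t)],\qquad J_t=\sum_{s\ge t}\delta^{s-t}\ell_s,$$
$$D_t=\mathbb E\sum_i|e^i_t|^2,\qquad N_t=\mathbb E\sum_iN^i_t,\qquad Q_t=\mathbb E\sum_iQ^i_t .$$
All of these are nonnegative. They are finite by Definition 1, because $z_t$ and $p_t$ are affine in past actions and $W(a_t)=\sum_i\pi^i_t$. Put $c=1/(2000n^2)$. The choice of $\gamma$ gives
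$$\eta\le\frac{\delta}{16000\,n^3}=\frac{\delta c}{8n}. \tag{12}$$

**Step 1: Two equilibrium inequalities.** Let $V^i_t=(1-\delta)\,\mathbb E\sum_{s\ge t}\delta^{s-t}\pi^i_s$. Budget balance gives
$$\sum_iV^i_t=\mathbb EW^*-(1-\delta)J_t .$$
A deviation that begins in round $t$ changes neither earlier payoffs nor the other agents' round-$t$ actions. Its expected continuation payoff is therefore at most $V^i_t$. The two deviations below have payoffs bounded below by integrable random variables, so these expectations are well defined.

First let agent $i$ play safe from round $t$ on. Lemma 2 gives $V^i_t\ge\mathbb E[u^i_t-\eta N^i_t]$. Summing over $i$,
$$(1-\delta)J_t\le\Gamma_t+\eta N_t. \tag{13}$$

Next let him play halfway in round $t$ and safe afterwards, and mark the resulting values by hats. By (4), (5) and (7),
$$\hat\pi^i_t\ge u^i_t-\eta\big(|e^i_t|^2+64nQ^i_t\big),\qquad\hat N^i_{t+1}\le n|e^i_t|^2+275n^2Q^i_t .$$
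Lemmas 2 and 3 then give
$$\begin{aligned}V^i_t&\ge\mathbb E\big[(1-\delta)\hat\pi^i_t+\delta(\hat u^i_{t+1}-\eta\hat N^i_{t+1})\big]\\&\ge\mathbb E\Big[u^i_t+\tfrac\delta2(u^i_{t+1}-u^i_t)+\delta Q^i_t-\eta\big(n|e^i_t|^2+275n^2Q^i_t\big)\Big].\end{aligned}$$
Sum over $i$ and use (12):
$$(1-\delta)J_t\le\Gamma_t+\tfrac\delta2(\Gamma_{t+1}-\Gamma_t)-0.99\,\delta Q_t+\tfrac{\delta c}8D_t. \tag{14}$$

**Step 2: A decreasing potential.** From (6), (7) and (12),
$$|\ell_t-\Gamma_t|\le\tfrac{\delta c}{16}D_t+\tfrac\delta{250}Q_t. \tag{15}$$
The identity $\delta(J_t-J_{t+1})=\ell_t-(1-\delta)J_t$, combined with (14) and (15), yields
$$J_t-J_{t+1}\ge\tfrac12(\Gamma_t-\Gamma_{t+1})+0.98\,Q_t-\tfrac{3c}{16}D_t .$$
From (4) and (7), $N_{t+1}\le N_t-\frac12D_t+900n^2Q_t$. That is,
$$c(N_t-N_{t+1})\ge\tfrac c2D_t-0.45\,Q_t .$$
Adding the last two displays, the potential $\Psi_t=J_t-\frac12\Gamma_t+cN_t$ satisfies
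$$\Psi_t-\Psi_{t+1}\ge\tfrac c4(D_t+Q_t). \tag{16}$$

**Step 3: Bounds on the potential.** Since $\nabla W$ is $n$-Lipschitz, $|\nabla W|^2\le2n(W^*-W)$. Therefore
$$W(z_t)-W(z_{t+1})\le|\nabla W(z_t)||h_t|+\tfrac n2|h_t|^2\le W^*-W(z_t)+n|h_t|^2 .$$
By (7), $\Gamma_{t+1}-\Gamma_t\le\Gamma_t+\frac32Q_t$. Insert this in (14) and use $J_t\ge0$ to get $\delta Q_t\le7\Gamma_t+cD_t$. Then (15) gives
$$|\ell_t-\Gamma_t|\le\tfrac14\Gamma_t+\tfrac c2D_t. \tag{17}$$
As $J_t\ge\ell_t$ and $N_t\ge D_t$, it follows that
$$\Psi_t\ge\tfrac14\Gamma_t\ge0,\qquad\ell_t\le J_t\le\Psi_t+\tfrac12\Gamma_t\le3\Psi_t. \tag{18}$$
In the other direction, (13), $\eta\le c$ and $N_t\le nD_t$ give
$$\Psi_t\le H\Big(\Gamma_t+\frac{D_t}{1000\,n}\Big). \tag{19}$$
In particular $\Psi_0\le H\Delta$. Summing (16) over $t$,
$$\sum_{t\ge0}(D_t+Q_t)\le8000\,n^2H\Delta. \tag{20}$$

**Step 4: Parts ii) and iii).** We have $|\nabla W(a_t)|^2\le2|\nabla W(z_t)|^2+2n^2|y_t|^2$. By (7) and (11), its expectation is at most $3n(D_t+Q_t)$. So (20) gives ii).

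Under Assumption 2,
$$\Gamma_t\le\frac\kappa{2n}\,\mathbb E|\nabla W(z_t)|^2\le\frac\kappa2D_t .$$
Since $\kappa\ge1$, (17) gives $\ell_t\le\kappa D_t$, and (20) gives $\sum_t\ell_t\le T_0\Delta$. Likewise (19) gives $\Psi_t\le H\kappa D_t$, so (16) gives $\Psi_{t+1}\le(1-1/T_0)\Psi_t$. With (18), this proves iii).

**Step 5: Part iv).** By (16), $D_t+Q_t\le4\Psi_t/c$, which decays geometrically. Hence $\sum_t(|h_t|+|e^i_t|+|w^i_t|)$ has finite expectation and is almost surely finite.

It follows that $z_t$ converges to some $a^*$, that $y_t\to0$, and that $p^i_t\to\nabla f^i(a^*)$. The payments $m^i_t$ converge because the prices are bounded and $\sum_t|h_t|<\infty$. The prices sum to zero, so $\nabla W(a^*)=0$, and $a^*$ is a maximizer by Assumption 2.

Under $\phi^*$, and up to a constant, agent $i$'s one-shot payoff is $R^i(y)+\gamma|y|^2-\gamma n|y^i|^2$, where $|\nabla R^i(y)|\le|y|$. Replacing $y^i$ by $0$ gains him at least
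$$\gamma(n-1)|y^i|^2-|y||y^i| .$$
This is nonnegative when the others play their baselines, so $a^*$ is an equilibrium. In general these gains sum to at least $(\gamma(n-1)-\sqrt n)|y|^2$. So every equilibrium with finite second moments has $y=0$ almost surely. ∎

### A.3 Proof of Proposition 2

Below, $C$ denotes positive constants that may depend on the game, $z_0$ and $\delta$, but not on $t$ or $\gamma$.

**The path.** Let $h_t$ solve
$$8n(n-1)h_t=\nabla_{b_t}W(z_{t+1}),$$
where $z_{t+1}$ is $z_t$ with $h_t$ added to block $b_t$. The contraction principle gives a unique solution. Set
$$p^{i,b_t}_{t+1}=\nabla_{b_t}f^i(z_{t+1})-8(n-1)h_t. \tag{21}$$
These prices sum to zero. Algorithm 1 produces this path from the actions given by $\gamma y^i_t=h_t+\frac18(p^{i,b_t}_{t+1}-p^{i,b_t}_t)$, and the states do not depend on $\gamma$. By (21) and smoothness,
$$u^i_{t+1}-u^i_t\ge7|h_t|^2 .$$
Since $\sum_iu^i_t\le W^*$, the baseline payoffs are bounded and $\sum_t|h_t|^2<\infty$.

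Let $G_t=|\nabla W(z_t)|$. Then $|G_{t+1}-G_t|\le n|h_t|\le G_{t+1}/8$. So every $G_t$ is positive, and consecutive values are within a factor $8/7$ of each other. Each block is reviewed once every $n$ rounds. Just after a review at time $s$, its price error is $8(n-1)h_s$ and its welfare gradient is $8n(n-1)h_s$. Smoothness then gives
$$|h_t|+|e^i_t|+\gamma|y_t|\le CG_t,\qquad G_t\le C\sum_{s=t+1}^{t+n}|h_s| ,$$
where the first $n$ rounds are absorbed into $C$.

By (10), $|\pi^i_t-u^i_t|\le CG_t^2/\gamma$. Put $X_t=\sum_{s\ge t}\delta^{s-t}G_s^2$, so that $G_t^2\le X_t\le C\sum_{s>t}\delta^{s-t}|h_s|^2$. The continuation payoff on the path is then at least
$$(1-\delta)u^i_t+\delta u^i_{t+1}+(1/C-C/\gamma)X_t. \tag{22}$$

**The punishment.** After a first deviation by agent $i$, every $j\ne i$ plays $y^j=-e^{i,b}/(8\gamma(n-1))$ forever. Whatever $i$ does, this makes $w^i=-8nh$. By (3) and (4),
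$$u^i_+-u^i\le-7|h|^2,\qquad N^i_+-N^i\le C|h|^2 .$$
So $u^i+N^i/\gamma$ is nonincreasing when $\gamma$ is large. For any action of $i$, (10) gives
$$\pi^i\le u^i+\frac{|e^i|^2}{2\gamma}+2\gamma\sum_{j\ne i}|y^j|^2. \tag{23}$$
During the punishment the right side is at most $u^i+N^i/\gamma$. Every payoff of the deviator is therefore at most the value of $u^i+N^i/\gamma$ when the punishment starts.

**The deviation.** Suppose $i$ first deviates in round $t$, changing the move to $h_t+\xi$. His new price changes by $8(n-1)\xi$, and his shading by $-8n\xi$. By (21) and smoothness, his next baseline payoff is at most
$$u^i_{t+1}+\tfrac12|\xi|^2-8(n-1)|\xi|^2\le u^i_{t+1}-7|\xi|^2 .$$
By (4), his next weighted error is at most $C(G_t^2+|\xi|^2)$. By (23), his current payoff is at most $u^i_t+CG_t^2/\gamma$. For large $\gamma$, his continuation payoff is thus at most
$$(1-\delta)u^i_t+\delta u^i_{t+1}+CG_t^2/\gamma .$$
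This is below (22) for all $t$ once $\gamma$ is large enough. ∎

### A.4 Proof of Theorem 2

Let $T$ be an independent random round with $\Pr(T=t)=(1-\delta)\delta^t$. Put $x=a^1_T$, $\sigma=\theta_1+\theta_2$ and $\Lambda=\mathbb E[W^*-W(a_T)]$. Then
$$\sum_t\ell_t\ge H\Lambda,\qquad\mathbb E(x-\sigma)^2\le2\Lambda .$$
We may assume $\Lambda<\infty$. Let $V^i$ be agent $i$'s equilibrium payoff.

Fix $\alpha\in(0,1)$ and consider the following deviation. If $\theta_i\ge1-\alpha$, agent $i$ imitates the type $\theta'$ defined by $1-\theta_i=\alpha(1-\theta')$. Otherwise he uses his guarantee.

Conditional on the first case, $\theta'$ is uniform and independent of the other type, so play has its equilibrium law. The agent earns the payoff of the imitated type plus $(\theta_i-\theta')x=(1-\alpha)(1-\theta')x$. Hence
$$V^i\ge\alpha\big(V^i+(1-\alpha)\,\mathbb E[(1-\theta_i)x]\big)-\frac{1-\alpha}{40}.$$
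Rearranging, dividing by $1-\alpha$ and letting $\alpha\to1$ gives $V^i\ge\mathbb E[(1-\theta_i)x]-\frac1{40}$.

We have $\mathbb EW^*=\frac7{12}$, $\;\mathbb E[(2-\sigma)\sigma]=\frac56$ and $\mathbb E(2-\sigma)^2=\frac76$. The absence of a deficit and the Cauchy–Schwarz inequality give
$$\tfrac7{12}\ge V^1+V^2\ge\mathbb E[(2-\sigma)x]-\tfrac1{20}\ge\tfrac56-\sqrt{7\Lambda/3}-\tfrac1{20}.$$
So $\Lambda\ge3/175>1/60$. ∎

### A.5 Proof of Theorem 3

**Part i).** Take $L=1$, and set $u^i_t=f^i(z_t)+m^i_t$ and $w^i_t=\nabla f^i(z_t)-q^i_t$. Since $\bar q_t=8h_t$, estimate (3) holds. Thus truthful reporting makes $u^i_t$ nondecreasing. Reporting halfway to the truth replaces $(w,h)$ by $(w/2,\,h+w/(16n))$, so Lemma 3 holds as well.

The flow payoff is now $u^i_t$ itself, so $\ell_t=\Gamma_t$. The two deviations in Step 1 of A.2 give
$$(1-\delta)J_t\le\Gamma_t,\qquad(1-\delta)J_t\le\Gamma_t+\tfrac\delta2(\Gamma_{t+1}-\Gamma_t)-\delta Q_t .$$
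With $\Psi_t=J_t-\frac12\Gamma_t$, the identity in Step 2 of A.2 yields
$$0\le\Psi_t\le H\Gamma_t,\qquad\Psi_t-\Psi_{t+1}\ge Q_t. \tag{24}$$
Also $\nabla W(z_t)=\sum_i(w^i_t+8h_t)$, so (7) gives $\mathbb E|\nabla W(z_t)|^2\le608\,n^2Q_t$. By Assumption 2, $\Gamma_t\le304\,n\kappa Q_t$. Summing over $t$ and using (24) proves i).

**Part ii).** Write $U^i_t$, $\lambda^i_t$, $v^i_t$ for the values at $(z_t,m^i_t)$, and set $w^i_t=\frac8K(v^i_t-q^i_t)$.

Agent $i$'s step $(h_t,\,m^i_{t+1}-m^i_t)$ has norm at most $(1+2B)|h_t|$, which is at most $1/B$ because $|h_t|\le B/K$. The function $\log\lambda^i$ is $B$-Lipschitz, so $\lambda^i$ grows by at most a factor $\mathrm e$ along the step. The second-order Taylor remainder of $U^i$ is therefore at most
$$\tfrac{\mathrm e}2B(1+2B)^2\lambda^i_t|h_t|^2\le\tfrac K{16}\lambda^i_t|h_t|^2$$
in absolute value. Using (8),
$$\Big|\frac{8(U^i_{t+1}-U^i_t)}{K\lambda^i_t}-\langle w^i_t,h_t\rangle-8|h_t|^2\Big|\le\tfrac12|h_t|^2. \tag{25}$$

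This is (3) up to a positive factor that is fixed before the reports are made. Truthful and halfway reports are both allowed, since $|v^i|\le B$. So truthful reporting makes $U^i_t$ nondecreasing. By the proof of Lemma 3, a halfway report gives a next-round utility of at least
$$\tfrac12(U^i_t+U^i_{t+1})+\tfrac K8\lambda^i_tQ^i_t .$$

Normalize $U^i\le0$, and repeat the derivation of (24) for agent $i$ alone, under his own law $P^i$ and discount factor $\delta_i$. Here $\Gamma_t$ is replaced by $-\mathbb E^iU^i_t$, and $Q_t$ by $\frac K8\mathbb E^i[\lambda^i_tQ^i_t]$. The discounted sums are finite because his optimal payoff is at least $U^i_0$. We obtain
$$\mathbb E^i\sum_t\lambda^i_tQ^i_t<\infty .$$
By absolute continuity, $\sum_t\lambda^i_tQ^i_t<\infty$ for all $i$, $P$-almost surely. Fix such a path.

By (25) and (7), $|U^i_{t+1}-U^i_t|$ is at most a constant times $\lambda^i_tQ^i_t$. So every $U^i_t$ has a finite limit. By Assumption 3 the allocations stay in a compact set, on which each $\lambda^i$ is bounded away from zero. Thus $\sum_tQ^i_t<\infty$. By (7), the misreports are square-summable and $h_t\to0$. Consequently
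$$\sum_iv^i_t=\sum_i(v^i_t-q^i_t)+nKh_t\longrightarrow0 .$$

Consider a limit point, with marginal utilities of money $\lambda^i_*$. There the concave function $\sum_iU^i/\lambda^i_*$ has gradient zero in $z$ and derivative one in each $m^i$. The limit point therefore maximizes it subject to $\sum_im^i=0$, and so is Pareto optimal. ∎
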